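# On the Relation between $f$-Divergence and Score Matching under Non-Gaussian Noise Injection: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Injecting noise into the source images of an image-to-image (I2I) model reduces the $f$-divergence between real and generated data. For Gaussian noise, Shi et al. (2024) identified the rate of this reduction as a weighted mean square error between score functions. We determine which other noises give the same first-order rate. The formula is required to hold for all pairs with finite divergence in a class that contains every Gaussian-smoothed joint distribution and every positive $C^2$ density with bounded log-Hessian. For an arbitrary convex generator, we prove that all zero-mean noises with finite covariance qualify if and only if the generator meets a growth condition, of which Jensen–Shannon is the borderline case. For generators of regular growth, which include KL and Hellinger but not $\chi^2$, we give a necessary and sufficient condition on the noise. For KL, the noise must be sub-Gaussian. For squared Hellinger, its tail must be $O(v^{-4}\log^2v)$. In particular, the KL formula, previously stated for all noises with finite covariance, can fail for Laplacian noise.

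## 1 Introduction

Noise injection is a simple way to make GAN-based I2I models robust to corrupted inputs. Its analysis by Shi et al. (2024) rests on their Theorem 1. Let $P$ and $Q$ be the real and generated laws of a pair $(X,Y)$, and let $\bar P_t,\bar Q_t$ be the laws after adding $\mathcal N(0,tI_d)$ noise to $X$. The theorem reads

$$\frac{d}{dt}D_f(\bar P_t\|\bar Q_t)=-\frac12\,\mathbb E_{\bar P_t}\Big\{\frac{\bar p}{\bar q}f''\Big(\frac{\bar p}{\bar q}\Big)\,|\nabla_x\log\bar p-\nabla_x\log\bar q|^2\Big\}.\tag{1}$$

It describes the effect of a small additional dose of Gaussian noise. Real corruptions are often not Gaussian, and a formal Taylor expansion suggests that only their covariance should matter. We ask three questions:

- For which divergences does the formula survive every noise with finite covariance?
- For a given divergence, exactly which noises are allowed?
- What are the answers for the divergences used in generative modeling?

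We work with *tame* densities, defined in Section 3.1. They include the densities in (1) for arbitrary $P,Q$ and every $t>0$, with no moment assumptions.

We make three contributions. First, we answer the first question for every convex generator, smooth or not (Theorem 1). Second, we answer the second for every generator of regular growth (Theorem 2). Third, we solve the resulting criterion for KL, reverse KL and the $\alpha$-divergences with $0<\alpha<1$ (Corollary 1). For the generators that meet the growth condition of either theorem, (1) is recovered as the Gaussian case (Corollary 2).

## 2 Related Work

The Gaussian relation between KL and Fisher divergence appears in Lyu (2009) and Verdú (2010). Versions for $f$-divergences were given by Guo (2009), Valero Toranzo et al. (2016) and Shi et al. (2024), and Shen et al. (2025a) allowed correlated Gaussian noise. Klartag & Ordentlich (2024) address the interchanges of limits for KL and power generators, under a fourth-moment assumption on the reference measure. Fontbona & Jourdain (2016) study the dissipation of convex entropies, including total variation, along diffusions.

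For non-Gaussian noise, the closest works are Guo (2009) and Shen et al. (2025b). Guo derived the small-noise formula for scalar variables, relying on regularity of the densities. Shen et al. (2025b, Theorem 1 and Eq. (5)) state the multivariate KL formula for every zero-mean noise with identity covariance, assuming finite divergence. Our results show that this expansion needs a further hypothesis. For every such noise that is not sub-Gaussian, it fails for some Gaussian mixture $p$ and Gaussian $q$ with finite KL and Fisher divergences. Related expansions for entropy and mutual information are in Prelov & van der Meulen (2003) and Rioul (2011). Johnson (2013) gives an identity of a different form for stable noise.

To our knowledge, no earlier work gives necessary and sufficient conditions on the noise, and providing them is the **main aim** of this paper. We borrow two standard tools. One is the decomposition of an $f$-divergence into hockey-stick divergences (Liese & Vajda, 2006), applied to additive noise by Polyanskiy & Wu (2016). The other is the convex duality behind $f$-GANs (Nowozin et al., 2016), which motivates the function $\Phi_\kappa$ below.

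## 3 Theoretical Analysis

Throughout, $f:(0,\infty)\to\mathbb R$ is convex with $f(1)=0$, and $f'$ is its right derivative. Densities $p(x,y)$ are taken with respect to $dx\,\nu(dy)$, where $x\in\mathbb R^d$ and $\nu$ is $\sigma$-finite. Derivatives act on $x$. A *noise* is a random vector $E\in\mathbb R^d$ with zero mean and finite covariance $\Sigma$, independent of the data. Adding $\sigma E$ to $X$ turns $p$ into $p_\sigma(x,y)=\mathbb E\,p(x-\sigma E,y)$. All proofs are in the Appendix.

### 3.1 The Score Formula for a General Noise

**Definition 1.** A density $p$ is *tame* if each $p(\cdot,y)$ is either identically zero or positive and $C^2$, and for some $\beta,a>0$,

$$\nabla^2\log p\ge-\beta I_d,\qquad \mathbb E_p\,e^{aW_p}<\infty,\qquad\text{where } W_p=|\nabla\log p|^2+\|\nabla^2\log p\|.\tag{2}$$

**Lemma 1.** *For any law of $(X,Y)$ and any $t>0$, adding $\mathcal N(0,tI_d)$ noise to $X$ gives a tame density. Every positive $C^2$ density with bounded $\nabla^2\log p$ is also tame.*

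With $r=p/q$ and $\ell=\log r$, define the weighted score error

$$\eta_f^\Sigma=\mathbb E_p\big\{rf''(r)\,(\nabla\ell)^\top\Sigma\,\nabla\ell\big\}.\tag{3}$$

For $\Sigma=I_d$ this is the expectation in (1). If $f'$ is not locally absolutely continuous, as for total variation, we use the extension of (3) given in (12).

**Definition 2.** A noise $E$ is *admissible* for $f$ if, for all tame $p,q$ with $D_f(p\|q)<\infty$, the quantity $\eta_f^\Sigma$ is finite and

$$D_f(p_\sigma\|q_\sigma)=D_f(p\|q)-\frac{\sigma^2}{2}\eta_f^\Sigma+o(\sigma^2)\qquad(\sigma\downarrow0).\tag{4}$$

### 3.2 Divergences That Allow Every Noise

**Theorem 1.** *Fix $d\ge1$ and any convex generator $f$. Every noise is admissible for $f$ if and only if*

$$rf'(r)-f(r)=O(\log r)\ \ (r\to\infty)\qquad\text{and}\qquad f'(r)=O(\log(1/r))\ \ (r\to0).\tag{5}$$

*If (5) fails, there are a noise and joint laws $P,Q$ with $D_f(P\|Q)<\infty$ whose Gaussian-smoothed densities satisfy*

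$$\limsup_{\sigma\downarrow0}\sigma^{-2}\big[D_f(p\|q)-D_f(p_\sigma\|q_\sigma)\big]=\infty.$$

The Jensen–Shannon generator has $f'(r)=\log\frac{2r}{1+r}$ and $rf'(r)-f(r)=\log\frac{1+r}{2}$. The divergence of the original GAN therefore has the largest growth that (5) permits, at both ends.

### 3.3 The Admissible Noises of a Given Divergence

Let $f^\circ(r)=rf(1/r)$ be the generator of the reversed divergence. For $s\ge0$, put

$$\psi(s)=1+f'(e^s)-f'(1).$$

**Definition 3.** The generator $f$ has *regular growth* if the following holds for both $f$ and $f^\circ$. The function $\psi$ is $C^1$ on some $[s_0,\infty)$ with $s_0\ge1$, and there are $c_0>0$ and a nonincreasing function $\rho\ge0$ such that

$$c_0\rho(s)\le\frac{s\psi'(s)}{\psi(s)}\le\rho(s)\qquad(s\ge s_0).\tag{6}$$

For such a generator and $\kappa,L\ge0$, define

$$\Phi_\kappa(L)=\int_{s_0}^\infty e^s\psi'(s)\,\mathbf 1\{\psi(s)<e^{-\kappa}\psi(L)\}\,ds.\tag{7}$$

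**Theorem 2.** *Let $f$ have regular growth, let $E$ be a noise, and fix $t>0$. The following are equivalent.*

1. *$E$ is admissible for $f$.*
2. *Eq. (4) holds, with finite $\eta_f^\Sigma$, whenever $p,q$ are obtained by adding $\mathcal N(0,tI_d)$ noise to laws $P,Q$ on $\mathbb R^d$ such that $D_f(P\|Q)<\infty$ and one of $P,Q$ is Gaussian.*
3. *For both $f$ and $f^\circ$,*

$$\lim_{K\to\infty}\tau(K)=0,\qquad\text{where }\ \tau(K)=\limsup_{\lambda\downarrow0}\frac1\lambda\,\mathbb E\,\Phi_{K\lambda}(\lambda|E|^2).\tag{8}$$

Condition (8) involves only $f$ and the law of $|E|$. It accounts for an effect that a Taylor expansion misses. A rare, large value of the noise carries mass of $q$ into a region where $q$ is far smaller than $p$. Even a little mass can sharply reduce the likelihood ratio there.

### 3.4 Standard Divergences

Call $E$ *sub-Gaussian* if $\mathbb E e^{c|E|^2}<\infty$ for some $c>0$.

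**Corollary 1.**

1. *Sub-Gaussian noises are admissible for every generator of regular growth.*
2. *For KL and for reverse KL, a noise is admissible if and only if it is sub-Gaussian.*
3. *For $f(r)=\frac{r^\alpha-1}{\alpha(\alpha-1)}$ with $0<\alpha<1$, a noise is admissible if and only if*

$$\Pr(|E|>v)=O\Big(\big(v^{-2}\log v\big)^{1/\min(\alpha,1-\alpha)}\Big)\qquad(v\to\infty).\tag{9}$$

**Corollary 2.** *Suppose that $f$ satisfies (5) or has regular growth, and that $D_f(P\|Q)<\infty$. Then $D_f(\bar P_t\|\bar Q_t)$ is differentiable at every $t>0$, with finite derivative $-\frac12\eta_f^{I_d}$.*

## 4 Examples

Table 1 applies Theorem 1 and Corollary 1. The Gaussian, colored Gaussian, uniform and Laplacian laws are among the test noises of Shi et al. (2024). Here they are taken without clipping.

Table 1: Admissible noises.

| Divergence | Exact condition on the noise | Gaussian, colored, uniform | Laplacian | Student, $n$ degrees of freedom |
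|---|---|---|---|---|
| Jensen–Shannon, total variation | none beyond finite covariance | yes | yes | $n>2$ |
| Squared Hellinger | tail $O(v^{-4}\log^2v)$ | yes | yes | $n\ge4$ |
| KL, reverse KL | sub-Gaussian | yes | no | never |

## 5 Conclusion

For tame pairs with finite divergence, we have determined when the covariance of the injected noise fixes its first-order effect through the score formula. This happens for every noise exactly under the growth condition (5). For generators of regular growth, the admissible noises are exactly those satisfying (8). Whether Gaussian noise represents other noises with the same covariance thus depends on the divergence being used.

## References

- J. Fontbona and B. Jourdain. A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations. *Ann. Probab.* 44(1), 2016.
- D. Guo. Relative entropy and score function: New information-estimation relationships through arbitrary additive perturbation. *ISIT*, 2009.
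- O. Johnson. A de Bruijn identity for symmetric stable laws. arXiv:1310.2045, 2013.
- B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
- F. Liese and I. Vajda. On divergences and informations in statistics and information theory. *IEEE Trans. Inf. Theory* 52(10), 2006.
- S. Lyu. Interpretation and generalization of score matching. *UAI*, 2009.
- S. Nowozin, B. Cseke and R. Tomioka. f-GAN: Training generative neural samplers using variational divergence minimization. *NeurIPS*, 2016.
- Y. Polyanskiy and Y. Wu. Dissipation of information in channels with input constraints. *IEEE Trans. Inf. Theory* 62(1), 2016.
- V. V. Prelov and E. C. van der Meulen. Higher-order asymptotics of mutual information for nonlinear channels with non-Gaussian noise. *Probl. Inf. Transm.* 39(4), 2003.
- O. Rioul. Information theoretic proofs of entropy power inequalities. *IEEE Trans. Inf. Theory* 57(1), 2011.
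- Y. Shen, L. Gan and C. Ling. Generalized score matching: Bridging $f$-divergence and statistical estimation under correlated noise. arXiv:2504.19288, 2025a.
- Y. Shen, L. Gan and C. Ling. Information theoretic learning for diffusion models with warm start. arXiv:2510.20903, 2025b.
- C. Shi, K. Huang, L. Gan, H. Liu, M. Zhu, N. Wang and X. Gao. On the analysis of GAN-based image-to-image translation using Gaussian noise injection. *ICLR*, 2024.
- I. Valero Toranzo, S. Zozor and J.-M. Brossier. Generalization of the de Bruijn's identity to general $\phi$-entropies and $\phi$-Fisher informations. arXiv:1611.09400, 2016.
- S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* 56(8), 2010.

## A Notations and Definitions

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\varphi$ for the standard Gaussian density, $\delta_z$ for a point mass, and $u_\pm=\max(\pm u,0)$. We set

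$$h=\sigma E,\qquad m=\mathbb E|E|^2,\qquad Tu(x,y)=\mathbb E\,u(x-h,y),\qquad \mathcal A=\operatorname{Tr}(\Sigma\nabla^2).$$

Integrals with no indicated measure are over $dx\,\nu(dy)$, and we usually suppress $y$. Positive constants $c,C$ may change from line to line.

**Divergence.** We have $D_f(p\|q)=\int qf(p/q)$, with the usual limiting values where a density vanishes. A fibre $\mathbb R^d\times\{y\}$ on which $p$ or $q$ vanishes contributes the same amount before and after adding noise. We omit these fibres from all integrals, including (3). Thus $p$ and $q$ are positive, with masses at most one.

**Normalizations.** Adding a multiple of $r-1$ to $f$ changes none of our statements. We therefore assume $f'(1)=0$, so that $f\ge0$.

Dilating $x$ by a factor $R$ divides $\beta$, $W_p$ and $\eta_f^\Sigma$ by $R^2$, and multiplies $\sigma$ by $R$. This preserves (4). We call a tame pair *normalized* if (2) holds for both densities with $\beta=1$ and $a=3$. Every tame pair can be normalized by dilation.

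**The function $B$.** Let $f''(d\gamma)$ be the Stieltjes measure of $f'$. For $s\ge0$, put

$$B(s)=\int_{(0,s]}e^v\,d\psi(v)=e^sf'(e^s)-f(e^s).$$

Then

$$\psi(s)-1\le B(s)\le e^s\psi(s),\qquad f(e^s)=\int_{(0,s]}(e^s-e^v)\,d\psi(v)\le e^s\psi(s).\tag{10}$$

At points of differentiability, $r(f^\circ)'(r)-f^\circ(r)=-f'(1/r)$. Hence (5) says that $B(s)=O(s)$ as $s\to\infty$, for both $f$ and $f^\circ$.

The function $\Phi_\kappa(L)$ is nondecreasing in $L$ and nonincreasing in $\kappa$. It vanishes for $L\le s_0$ and is at most $B(L)$.

## B Theoretical Proofs

### B.1 Proof of Lemma 1

Let $\bar X=X+\sqrt tN$ with $N$ standard Gaussian. For a pair of laws, take $\nu=P_Y+Q_Y$. Differentiating the Gaussian convolution gives the classical Tweedie formulas

$$\nabla\log p=-t^{-1/2}\,\mathbb E[N\mid\bar X,Y],\qquad\nabla^2\log p=t^{-1}\big(\operatorname{Cov}(N\mid\bar X,Y)-I_d\big).$$

So we may take $\beta=1/t$, and $tW_p\le1+\mathbb E[|N|^2\mid\bar X,Y]$. Jensen's inequality gives $\mathbb E_pe^{tW_p/4}\le e^{1/4}2^{d/2}$.

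If instead $\|\nabla^2\log p\|\le\beta$, then $p(x+\theta)\ge p(x)\exp(\theta\cdot\nabla\log p(x)-\beta|\theta|^2/2)$. Integration gives $\mathbb E_pe^{\theta\cdot\nabla\log p}\le e^{\beta|\theta|^2/2}$ for every $\theta\in\mathbb R^d$. The score is therefore sub-Gaussian, and (2) follows. $\square$

### B.2 Reduction to Extreme Likelihood Ratios

Let $p,q$ be tame with finite divergence. For $\gamma>0$, put $u=u_\gamma=p-\gamma q$ and

$$G_\gamma(\sigma)=\int u_+-\int(Tu)_+=\int u_--\int(Tu)_-=\int\min\{T(u_+),T(u_-)\}\ge0.\tag{11}$$

We have the representation

$$f(r)=\int_{(1,\infty)}(r-\gamma)_+\,f''(d\gamma)+\int_{(0,1]}(\gamma-r)_+\,f''(d\gamma).$$

By Tonelli's theorem,

$$\Delta(\sigma):=D_f(p\|q)-D_f(p_\sigma\|q_\sigma)=\int G_\gamma(\sigma)\,f''(d\gamma).$$

For every convex $f$, we define

$$j(\gamma)=-\int_{\{u_\gamma>0\}}\mathcal Au_\gamma,\qquad\eta_f^\Sigma=\int j(\gamma)\,f''(d\gamma).\tag{12}$$

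**Lemma 2.** *We have $G_\gamma(\sigma)\le C(1+\gamma)\sigma^2$ and $G_\gamma(\sigma)/\sigma^2\to j(\gamma)/2$ as $\sigma\downarrow0$. In particular $j\ge0$. If $f'$ is locally absolutely continuous, then (12) agrees with (3).*

*Proof.* The Hessians of $p$ and $q$ are integrable, because $\|\nabla^2p\|\le pW_p$. Taylor's formula and $\mathbb Eh=0$ give

$$Tu-u=\sigma^2\,\mathbb E\int_0^1(1-\theta)\,E^\top\nabla^2u(x-\theta\sigma E)\,E\,d\theta.$$

This proves the bound. By continuity of translation in $L^1$ and dominated convergence, it also gives $(Tu-u)/\sigma^2\to\mathcal Au/2$ in $L^1$. Therefore

$$\sigma^{-2}\int\big[(Tu)_+-u_+\big]\longrightarrow\frac12\int_{\{u>0\}}\mathcal Au+\frac12\int_{\{u=0\}}(\mathcal Au)_+.$$

The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this to $u$ and then to its partial derivatives shows that the last integral is zero.

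Now let $\chi\ge0$ be continuous with compact support in $(0,\infty)$, and let $F=\int(u_\gamma)_+\chi(\gamma)\,d\gamma$. Then $0\le F\le Cp$, and $F=qg(r)$ with $g''=\chi$. The chain rule gives

$$\mathcal AF=\int\mathbf 1\{u_\gamma>0\}\,\mathcal Au_\gamma\,\chi(\gamma)\,d\gamma+q\chi(r)\,\nabla r^\top\Sigma\nabla r.$$

The first term is integrable and the second is nonnegative. Multiply by a smooth cutoff $\zeta(x/R)$ that increases to $1$ as $R\to\infty$, and integrate. After two integrations by parts, the left side is $O(R^{-2})$. Hence

$$\int q\chi(r)\,\nabla r^\top\Sigma\nabla r=\int j(\gamma)\chi(\gamma)\,d\gamma.$$

This identifies two Radon measures on $(0,\infty)$, so it extends to every Borel $\chi\ge0$. Take $\chi=f''$. $\square$

Let $\Delta_M^+$ and $\Delta_M^-$ be the parts of $\Delta$ from $\gamma>e^M$ and $\gamma<e^{-M}$. In particular,

$$\Delta_M^+(\sigma)=\int_{(M,\infty)}G_{e^s}(\sigma)\,d\psi(s).$$

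The measure $(f^\circ)''$ is the image of $\gamma f''(d\gamma)$ under $\gamma\mapsto1/\gamma$. So $\Delta_M^-$ for $(f,p,q)$ equals $\Delta_M^+$ for $(f^\circ,q,p)$.

**Lemma 3.** *Eq. (4) holds with finite $\eta_f^\Sigma$ if and only if*

$$\lim_{M\to\infty}\limsup_{\sigma\downarrow0}\sigma^{-2}\Delta_M^\pm(\sigma)=0\quad\text{for both signs.}\tag{13}$$

*Proof.* Let $\eta_M=\int_{[e^{-M},e^M]}j(\gamma)f''(d\gamma)$. These numbers are finite and increase to $\eta_f^\Sigma$. By Lemma 2 and dominated convergence,

$$\sigma^{-2}(\Delta-\Delta_M^+-\Delta_M^-)\to\eta_M/2.$$

Since $\Delta_M^\pm\ge0$, for every $M$ we obtain

$$\tfrac12\eta_f^\Sigma\le\liminf\sigma^{-2}\Delta\le\limsup\sigma^{-2}\Delta\le\tfrac12\eta_M+\limsup\sigma^{-2}(\Delta_M^++\Delta_M^-).$$

Thus (13) gives finiteness and (4). Conversely, (4) gives $\sigma^{-2}(\Delta_M^++\Delta_M^-)\to(\eta_f^\Sigma-\eta_M)/2$, which implies (13). $\square$

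### B.3 Sufficiency in Theorems 1 and 2

By symmetry, it suffices to prove (13) for $\Delta_M^+$ under either of two hypotheses:

- **(J)** $B(s)\le Cs$ for $s\ge1$.
- **(R)** The function $\psi$ satisfies (6), and (8) holds.

Under (J), $\psi$ is bounded, since $\psi(\infty)-1\le\sum_{n\ge0}e^{-n}B(n+1)$. Under (6), $\psi(2s)\le2^{\rho(s_0)}\psi(s)$ for $s\ge s_0$. So under either (J) or (6), for all $s\ge0$,

$$\psi(2s)\le C\psi(s),\qquad sB(s)\le Ce^{2s},\qquad e^s\psi(s)\le C\big(e^s+f(e^s)\big).\tag{14}$$

The second bound uses (10) and the polynomial growth implied by the first. The third uses $f(e^s)\ge\frac12e^s(\psi(s/2)-1)$ for $s\ge2$.

We begin with estimates that do not involve the densities.

**Lemma 4.** *Assume (J) or (R), and let $\varepsilon>0$. There are constants $K,C,\sigma_0>0$ and $M_0\ge1$ with the following property. For each $0<\sigma\le\sigma_0$ there is a nondecreasing function $\Phi$, with $0\le\Phi\le B$, such that for all $L>M_0$:*

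*(a) $\displaystyle\int_{(M_0,L]}\min(a,e^sa')\,d\psi(s)\le K\sigma^2a\,\psi(L)+a'\Phi(L)$ for all $a,a'\ge0$;*

*(b) $\mathbb E\big[\Phi(576|h|^2);\,576|h|^2>M_0\big]\le\varepsilon\sigma^2$;*

*(c) $\Phi(L)\,\mathbb E\big[b^2e^{2b};\,b<L/24\big]\le C\sigma^2e^L\psi(L)$, where $b=|h|\sqrt L$.*

*Proof.* Note first that the expectation in (c) is at most $m\sigma^2Le^{L/12}$.

**Case (J).** Take $\Phi=B$ and $M_0=K=1$. Part (a) is immediate, and (c) follows from the preceding bound. The left side of (b) is at most $C\sigma^2\,\mathbb E[|E|^2;\,576\sigma^2|E|^2>1]$, which is $o(\sigma^2)$.

**Case (R), Step 1: an exponential moment bound.** By (8), there are $K_0,\lambda_0>0$ such that $\mathbb E\Phi_{K_0\lambda}(\lambda|E|^2)\le\lambda$ for $\lambda\le\lambda_0$. Choose $c_1>0$ with $c_1\rho(s_0)\le\lambda_0$ and $c_1K_0<c_0\log2$.

Let $S\ge4s_0$ and $0<\lambda\le c_1\rho(S)$. For $4s_0\le V\le S$, condition (6) gives

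$$\log\psi(V)-\log\psi(V/2)\ge c_0\rho(S)\log2>K_0\lambda.$$

The indicator in $\Phi_{K_0\lambda}(V)$ therefore equals one on $[V/4,V/2]$. On that interval $\psi'(s)\ge c_0\rho(S)/s$, so

$$\Phi_{K_0\lambda}(V)\ge c_0\rho(S)(\log2)\,e^{V/4}.$$

By monotonicity of $\Phi_{K_0\lambda}$, we conclude that

$$\mathbb E\big[e^{V/4};\,V\ge4s_0\big]\le\frac{\lambda}{c_0\rho(S)\log2},\qquad\text{where }V=\min(\lambda|E|^2,S).\tag{15}$$

**Step 2: parts (a) and (b).** Choose $K\ge18/c_1$ with $576\,\tau(K/576)<\varepsilon$. Set $M_0=8s_0$, $\kappa=K\sigma^2$ and $\Phi=\Phi_\kappa$. For small $\sigma$, part (b) follows from the definition of $\tau$ with $\lambda=576\sigma^2$.

For (a), the set of $s\in[s_0,L]$ with $\psi(s)\ge e^{-\kappa}\psi(L)$ has $d\psi$-measure at most $\kappa\psi(L)$. Bound the minimum by $a$ on this set and by $e^sa'$ elsewhere.

**Step 3: part (c).** Put $S=L/2$ and $\rho=\rho(S)$. On $[S,L]$ we have $(\log\psi)'\le\rho/S$. If $\rho>0$, the indicator in (7) forces $s<L-k$ on this interval, where $k=\kappa S/\rho$. Hence

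$$\Phi(L)\le e^{L/2}\psi(L)+\frac\rho S\,e^{L-k}\psi(L).$$

If $\rho=0$, the second term is absent. The first term is handled by the bound at the start of the proof. It remains to show, for $\rho>0$, that

$$\frac\rho S\,\mathbb E\big[b^2e^{2b-k};\,b<L/24\big]\le C\sigma^2.\tag{16}$$

The event $b\le1$ contributes at most $2e^2m\rho(s_0)\sigma^2$. On the event $1<b<L/24$, we have $b^2e^{2b-k}\le e^{3b-k}$ and three bounds on the exponent:

$$3b-k\le\frac S4,\qquad3b-k\le3b^2=\frac{12\sigma^2L\,|E|^2}{4},$$

$$3b-k=3|E|\,\sigma\sqrt L-\frac{K\sigma^2L}{2\rho}\le\frac{9\rho|E|^2}{2K}\le\frac{c_1\rho|E|^2}{4}.$$

The last line maximizes a quadratic in $\sigma\sqrt L$. Together these bounds give $3b-k\le V/4$, where $V$ is as in (15) with $\lambda=\min(c_1\rho,12\sigma^2L)$. Since $\Pr(b>1)\le m\sigma^2L$, Eq. (15) yields

$$\mathbb E\big[e^{V/4};\,b>1\big]\le e^{s_0}m\sigma^2L+\frac{12\sigma^2L}{c_0\rho\log2}.$$

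Multiplying by $\rho/S=2\rho/L$ proves (16). $\square$

**Lemma 5.** *Assume (J) or (R), and let $\varepsilon>0$. For every normalized tame pair, every $\sigma\le\sigma_0$ and every $M\ge M_0$,*

$$\sigma^{-2}\Delta_M^+(\sigma)\le\varepsilon+C\int_{\{\ell>M\}}p\,\psi(\ell)+C\int_{\{W_q>M\}}q\,e^{2W_q}.\tag{17}$$

*The constants $C,\sigma_0,M_0$ depend only on $f$, $E$ and $\varepsilon$.*

*Proof.* Write $W=W_q$, and let $I_1,I_2$ be the two integrals in (17). The Hessian bound gives

$$p(x-h)\ge p(x)\big(1-h\cdot\nabla\log p(x)-|h|^2/2\big),$$

so $p-Tp\le m\sigma^2p/2$. Consequently, at every point,

$$(p-e^sq)_+-(Tp-e^sTq)_+\le\mathbf 1\{s<\ell\}\Big[\tfrac12m\sigma^2p+\min\{p,\,e^s(Tq-q)_+\}\Big].$$

Let $R_h=q(x-h)-q(x)+h\cdot\nabla q(x)$, so that $Tq-q=\mathbb ER_h$. Integrating over $s>M$ and using Lemma 4(a) gives

$$\Delta_M^+\le(m/2+K)\sigma^2I_1+\mathbb E\int_{\{\ell>M\}}\Phi(\ell)\,(R_h)_+.$$

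We split the last term according to the size of $h$.

**Large displacements: $576|h|^2\ge\ell(x)$.** Here

$$(R_h)_+\le q(x-h)+24|h|^2q\sqrt{W/\ell}.$$

Since $\Phi(\ell)\le\Phi(576|h|^2)$, the first term contributes at most $\varepsilon\sigma^2$ by Lemma 4(b).

For the second term, use $\Phi\le B$. Where $W\le\ell$, Eq. (10) gives $q\sqrt{W/\ell}\,B(\ell)\le p\psi(\ell)$. Where $W>\ell$, the same expression is at most $qWB(W)\le Cqe^{2W}$ by (14). The contribution is thus at most $C\sigma^2(I_1+I_2)$.

**Small displacements: $576|h|^2<\ell(x)$.** Taylor's formula gives

$$|R_h|\le|h|^2\int_0^1(qW)(x')\,d\theta,\qquad x'=x-\theta h.$$

If $W(x')>\ell(x)$, then

$$(qW)(x')\,\Phi(\ell(x))\le C\big(qe^{2W}\mathbf 1\{W>M\}\big)(x').$$

By translation invariance of $dx$, this case contributes at most $C\sigma^2I_2$.

If $W(x')\le\ell(x)$, put $b=|h|\sqrt{\ell(x)}$, which is less than $\ell(x)/24$. Expanding $\log q$ around $x'$ gives

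$$q(x)\ge q(x')\,e^{-b-|h|^2/2}\ge q(x')\,e^{-2b}.$$

Hence $|h|^2(qW)(x')\le q(x)\,b^2e^{2b}$. By Lemma 4(c) with $L=\ell(x)$, this case contributes at most $C\sigma^2I_1$. $\square$

For a normalized pair with finite divergence, $I_1\to0$ as $M\to\infty$ by the last bound in (14). Also $I_2\le e^{-M}\,\mathbb E_qe^{3W}\to0$. Since $\varepsilon$ is arbitrary, (13) follows. This proves sufficiency in Theorem 1 and the implication $3\Rightarrow1$ in Theorem 2. $\square$

### B.4 Necessity in Theorem 1

By symmetry, assume that $B(s)/s$ is unbounded as $s\to\infty$.

**Step 1: choosing levels.** We use Borel's growth argument. Start from $s\ge2$ with $B(s)/s$ large. As long as $B(s+1/B(s))>2B(s)$, replace $s$ by $s+1/B(s)$. The steps sum to at most one and $B$ is locally bounded, so the process stops.

This produces $s$ and $b=B(s)$ with $B(s+1/b)\le2b$ and with $b/s$ as large as we wish. For each $n\ge1$, choose such a pair $(s,b)=(s_n,b_n)$ satisfying

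$$b\ge100,\qquad\frac{b-B(1)}{R^2}\ge8^n,\qquad\text{where }R=R_n=2+\sqrt{2s+6\log b}.$$

**Step 2: the distributions.** Let $e_1$ be a unit vector, $z=Re_1$, and $w=e^{-s-1/b}/b$. Define

$$P_n=(1-1/b)\,\delta_0+(1/b)\,\delta_z,\qquad Q_n=(1-w)\,\delta_0+w\,\delta_z.$$

By (10),

$$D_f(P_n\|Q_n)\le f(1/2)+\psi(s+1/b)/b\le f(1/2)+3.$$

Under both $P$ and $Q$, let $Y=n$ with probability $2^{-n}$. Given $Y=n$, let $X$ have law $P_n$ or $Q_n$, respectively. Then $D_f(P\|Q)<\infty$.

Smooth both laws with $\varphi$. For $1<v\le s$, put $u=P_n*\varphi-e^v\,Q_n*\varphi$. On the ball $|x-z|\le2$,

$$u\ge\frac{1-e^{-1/b}}{b}\,\varphi(x-z)-e^s\varphi(x)\ge\varphi(0)\Big(\frac{e^{-2}}{2b^2}-\frac1{b^3}\Big)\ge\frac c{b^2}.$$

On the ball $|x|\le1$,

$$-u\ge\varphi(0)\big((1-1/b)e^{v-1/2}-1\big)\ge ce^v.$$

The constants depend only on $d$.

**Step 3: the noise.** Let $E$ take each of the values $\pm a_ne_1$ with probability $\epsilon_n=2^{-n}a_n^{-2}$, and the value $0$ otherwise. Choose $a_n\ge2$ increasing and so large that $\epsilon_ne^{s_n}\le b_n^{-2}$ and $\sigma_n:=R_n/a_n\to0$. Then $\mathbb E|E|^2=2$ and $\Pr(E=0)\ge1/2$.

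Take $\sigma=\sigma_n$. On $|x-z|\le1$ we have $T(u_+)\ge cb^{-2}$ and $T(u_-)\ge c\epsilon_ne^v$. By (11), the fibre $Y=n$ contributes at least $c2^{-n}\epsilon_ne^v$ to $G_{e^v}$. Integrating against $d\psi(v)$ over $(1,s]$ gives

$$\frac{\Delta(\sigma_n)}{\sigma_n^2}\ge c\,4^{-n}\,\frac{b-B(1)}{R^2}\ge c\,2^n.\qquad\square$$

### B.5 Necessity in Theorem 2

The implication $1\Rightarrow2$ follows from Lemma 1 and data processing. To prove $2\Rightarrow3$, assume by symmetry that (8) fails for $f$. By dilation, we may take $t=1/2$.

We construct a probability measure $\Pi\ge\frac12\mathcal N(0,I_d)$ and use

$$P=\Pi*\mathcal N(0,I_d/2),\qquad Q=\mathcal N(0,I_d/2).$$

The smoothed densities are $p=\Pi*\varphi$ and $q=\varphi$.

**Step 1: a lower bound for any such $\Pi$.** We have $p\le\varphi(0)$ and $\ell(x)\ge|x|^2/4-c_d$, where $c_d=(1+d/2)\log2$. For $s\ge\max(s_0,c_d+1)$, the function $u=p-e^sq$ therefore satisfies

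$$u_-\ge ce^s\ \text{ on }\{|x|\le1\},\qquad u_+\ge p/2\ \text{ on }\{|x|^2\ge8s\}.$$

Let $\sigma$ be small enough that $\Pr(|h|\le1)\ge1/2$. Suppose that $\Pi\ge\mathbb E[\omega\,\delta_h]$ as measures, where $\omega\ge0$ is a function of $E$. For $|x|\ge\sqrt{8s}+1$,

$$T(u_+)(x)\ge\tfrac14\inf_{|v|\le1}p(x-v)\ge c\,\Pi\{z:|z-x|\le1\}\ge c\,\mathbb E[\omega;\,|x-h|\le1].$$

Also $T(u_-)(x)\ge ce^s\Pr(|x-h|\le1)$. The minimum of the two is at least $c\,\mathbb E[\min(\omega,e^s);\,|x-h|\le1]$. Integrating over these $x$, and using $\sqrt{8s}+2\le5\sqrt s$, gives

$$G_{e^s}(\sigma)\ge c\,\mathbb E\big[\min(\omega,e^s);\,|h|^2\ge25s\big].$$

Put $\lambda=\sigma^2/25$, $L=\lambda|E|^2$ and

$$H(\omega)=\mathbb E\int_{s_0}^{\max(L,s_0)}\min(\omega,e^s)\,\psi'(s)\,ds.$$

For every $M\ge\max(s_0,c_d+1)$, we obtain

$$\Delta_M^+(\sigma)\ge c\big[H(\omega)-B(M)\Pr(L>s_0)\big].\tag{18}$$

Here $c$ depends only on $d$. Moreover $\Pr(L>s_0)=o(\lambda)$, because $m<\infty$.

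**Step 2: choosing the weights.** The function $\tau$ is nonincreasing, so there is $\varepsilon\in(0,1/2]$ with $\tau(K)>\varepsilon$ for all $K$. For $n\ge1$, let $K=2^{n+1}$. Choose $\lambda=\lambda_n\le1/K$, and then $R<\infty$ by monotone convergence, such that with $\kappa=K\lambda$,

$$\mathbb E[\Phi_\kappa(L);\,L\le R]>\varepsilon\lambda.$$

On the event $\{L\le R,\ \Phi_\kappa(L)>0\}$, define

$$s^*=\sup\{s\ge s_0:\psi(s)<e^{-\kappa}\psi(L)\},\qquad\omega=e^{s^*}.$$

Set $\omega=0$ elsewhere. On that event $s^*<L$ and $\psi(s^*)=e^{-\kappa}\psi(L)$, so

$$\int_{s_0}^L\min(\omega,e^s)\,\psi'(s)\,ds=\Phi_\kappa(L)+(1-e^{-\kappa})\,\omega\,\psi(L).$$

Let $w=\mathbb E[\omega\psi(L)]$, which is positive and finite. Since $\kappa\le1$, we get $H(\omega)\ge\varepsilon\lambda+\kappa w/2$.

Now put $\omega_n=\theta\omega$ with $\theta=\min\{1,1/(Kw)\}$. We have $H(\theta\omega)\ge\theta H(\omega)$. Using the first term of the lower bound if $\theta=1$, and the second otherwise, we find

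$$H(\omega_n)\ge\varepsilon\lambda_n,\qquad\mathbb E\big[\omega_n\,\psi(\lambda_n|E|^2)\big]\le2^{-n-1}.\tag{19}$$

**Step 3: the counterexample.** Let $\sigma_n=5\sqrt{\lambda_n}$, which tends to zero. Define

$$\Pi=\Big(1-\sum_n\mathbb E\omega_n\Big)\mathcal N(0,I_d)+\sum_n\mathbb E\big[\omega_n\,\delta_{\sigma_nE}\big].$$

Since $\psi\ge1$, the Gaussian component has weight at least $1/2$. By (19) and the first bound in (14), $\mathbb E_P\,\psi(|X|^2)<\infty$.

The ratio $dP/dQ$ is bounded below by a positive constant and above by $e^{|x|^2}$. So (10) gives

$$D_f(P\|Q)\le C+\mathbb E_P\,\psi(|X|^2)<\infty.$$

On the other hand, (18) and (19) give $\limsup_{\sigma\downarrow0}\sigma^{-2}\Delta_M^+(\sigma)\ge c\varepsilon/25$ for every large $M$. By Lemma 3, statement 2 fails. $\square$

### B.6 Proof of Corollary 1

**Part 1.** By (14) and $s_0\ge1$,

$$\Phi_\kappa(L)\le B(L)\,\mathbf 1\{L>s_0\}\le CL^2e^{2L}.$$

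For sub-Gaussian $E$, the expectation in (8) is therefore $O(\lambda^2)$, and $\tau=0$.

In particular, Gaussian noise of any covariance is admissible. Since $\eta_f^\Sigma$ depends on the noise only through $\Sigma$, it is finite in the counterexamples of Section B.5.

**Part 2.** For $f(r)=r\log r$ we have $\psi(s)=1+s$, and (6) holds with $\rho=1$ and $s_0=1$. For $f^\circ(r)=-\log r$ we have $\psi(s)=2-e^{-s}$, and (6) holds with $\rho(s)=se^{-s}$ and $s_0=1$. So both generators have regular growth, and Part 1 gives sufficiency.

If $E$ is admissible for either divergence, then (8) holds for $r\log r$. Apply (15) with $\rho=1$ and $\lambda=c_1$, and let $S\to\infty$. This gives $\mathbb Ee^{c_1|E|^2/4}<\infty$.

**Part 3.** Put $\mu=1/(1-\alpha)>1$. Then

$$\psi(s)=1+\mu(1-e^{-s/\mu}),\qquad e^s\psi'(s)=e^{\alpha s},\qquad\alpha\mu=\mu-1.$$

Condition (6) holds with $s_0=\mu$ and $\rho(s)=se^{-s/\mu}$. Up to a multiple of $r-1$, passing to $f^\circ$ replaces $\alpha$ by $1-\alpha$. It is therefore enough to show that (8) for $f$ is equivalent to

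$$\Pr(|E|>v)=O\big((v^{-2}\log v)^\mu\big).\tag{20}$$

The indicator in (7) is that of the inequality

$$\mu\big(e^{-s/\mu}-e^{-L/\mu}\big)>(1-e^{-\kappa})\,\psi(L).\tag{21}$$

For $\kappa\le1$, the right side lies between $\kappa/2$ and $(1+\mu)\kappa$.

*Assume (20).* Inequality (21) forces $s<L$ and $s<S:=\mu\log(2\mu/\kappa)$. Fix $K$ and put $\kappa=K\lambda$. For small $\lambda$ we have $\log(s/\lambda)\le2S$ on $[s_0,S]$. Thus

$$\mathbb E\Phi_\kappa(\lambda|E|^2)\le\int_{s_0}^Se^{\alpha s}\Pr(|E|^2>s/\lambda)\,ds\le C\lambda^\mu\int_1^Se^{\alpha s}(S/s)^\mu\,ds.$$

Since $S/s\le1+S-s$ on $[1,S]$, this is at most $C\lambda^\mu e^{\alpha S}=C'\lambda K^{1-\mu}$. The constant $C'$ does not depend on $K$, so (8) holds.

*Assume (8).* If $L\ge\mu\log(1/\kappa)$ and $s\le\mu\log(1/(4\kappa))$, the left side of (21) is at least $3\mu\kappa$, so (21) holds. Integrating over the last unit interval of such $s$ gives $\Phi_\kappa(L)\ge c\kappa^{1-\mu}$ for small $\kappa$.

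Fix $K$ with $\tau(K)<1$. For small $\lambda$, Markov's inequality yields

$$\Pr\Big(\lambda|E|^2\ge\mu\log\frac1{K\lambda}\Big)\le C\lambda^\mu.$$

Take $\lambda=2\mu v^{-2}\log v$. For large $v$, the event on the left contains $\{|E|>v\}$, which proves (20). $\square$

### B.7 Proof of Corollary 2

Standard Gaussian noise is admissible by Theorem 1 or Corollary 1, and this gives the right derivative. For the left derivative, dilate so that $t\ge24$, and let $t'=t-\sigma^2\in[t/2,t]$. The decrease of the divergence from $t'$ to $t$ is $\Delta(\sigma)$ for the pair at level $t'$.

Let $u_t=\bar p_t-\gamma\bar q_t$. Differentiability of the Gaussian kernel in $L^1$ gives $(u_t-u_{t'})/\sigma^2\to\mathcal Au_t/2$ in $L^1$, with norms at most $C(1+\gamma)$. The argument of Lemma 2 then shows that the levels $\gamma\in[e^{-M},e^M]$ contribute $\sigma^2\eta_M/2+o(\sigma^2)$, with $\eta_M$ evaluated at $t$.

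It remains to show that the integrals in (17) tend to zero as $M\to\infty$, uniformly in $t'$. By Section B.1, the pairs are normalized and $\mathbb E_qe^{3W_q}\le e^{1/4}2^{d/2}$. This handles the second integral. By (14), the first is at most

$$C\int q\,\big(r+f(r)-e^M/2\big)_+.$$

The function of $r$ in this integral is convex. By data processing, the integral is at most its value at level $t/2$, which tends to zero as $M\to\infty$. The same argument applies to $\Delta_M^-$. $\square$

## C Limitations

**Generators.** Theorem 2 does not classify the admissible noises for generators without regular growth. Some growth restriction is needed for any nonzero noise to be admissible, as $f(r)=(r-1)^2$ shows.

Choose coordinates with $\Sigma_{11}>0$, and let $\epsilon_n=e^{-n^2/2}$. Take $P_n=\frac12(\delta_0+\delta_{ne_1})$ and $Q_n\propto\epsilon_n\delta_0+\delta_{ne_1}$, so that $D_f(P_n\|Q_n)\le C/\epsilon_n$. After smoothing with $\varphi$,

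$$r=\frac{1+\epsilon_n}{2\epsilon_n}\cdot\frac{1+\epsilon_ne^{nx_1}}{1+e^{nx_1}}.$$

For large $n$, on the slab $|x_1|\le1/n$ we have $r\ge c/\epsilon_n$ and $|\partial_1\ell|\ge cn$. Hence $\eta_f^\Sigma\ge cn/\epsilon_n$. Placing these pairs on fibres $Y=n$ with weights proportional to $\epsilon_n/n^2$ gives finite divergence and infinite $\eta_f^\Sigma$.

**Distributions.** Admissibility is a requirement on all tame pairs with finite divergence, so an inadmissible noise may still satisfy (4) for a particular pair. Our counterexamples have unbounded support, and we do not determine the sharp conditions for bounded pixel values. Finally, (4) is a first-order statement for each fixed pair, with no uniform rate for the remainder.
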